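# The Exact Rate of Compressed Distributed Optimization on Every Tree, and Uplink–Downlink Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed methods compress messages on uplinks, on downlinks, and between tiers of servers. We determine the best linear rate that any span method can guarantee for smooth strongly convex problems on an arbitrary tree, with unrestricted local computation. Each direction of each link has its own compression level and latency, and each agent has its own regularity parameters. The optimal rate is the root of one scalar equation. An explicit error feedback method attains it, and one quadratic instance shows that no span method is faster. It follows that uplink and downlink compression are exactly interchangeable. For ill-conditioned problems, compression acts as added latency, and the complexity depends on a weighted root mean square of the latencies rather than on the worst link.

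## 1 Introduction

Consider the problem

$$\min_x\ f(x):=\sum_v f_v(x),$$

where $f_v$ is known only to node $v$ of a network. The network is often a tree, such as a star around a server or a hierarchy of aggregators. Messages may be compressed in both directions, and the links need not be equally good. We use the standard model of compression, with one parameter per directed link.

**Assumption 1.1 (Contractive compressors).** Each call to the compressor of link $v\to w$ satisfies, conditionally on its input $u$,

$$\mathbb E\|u-\mathcal C_{vw}(u)\|^2\le\epsilon_{vw}\|u\|^2,\qquad \epsilon_{vw}\in[0,1).$$

Different calls may be correlated. We write $s_{vw}=\sqrt{\epsilon_{vw}}$.

The usual way to cope with such errors is error feedback, either in its classic form EF (Seide et al., 2014) or as EF21 (Richtárik et al., 2021). Berg Thomsen, Taylor and Dieuleveut (2026) found the exact worst-case rates of both methods on a star with compressed uplinks and equal regularity parameters. For unequal parameters and general compressors they gave empirical laws. All of their optimal step sizes contain the factor $(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$.

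Those results concern particular methods, and their authors propose method-agnostic bounds as the next step. We address the general form of that question: given the links and the agents, what is the fastest possible rate?

### 1.1 Contributions

Suppose that link $v\to w$ delivers its messages after $\tau_{vw}$ rounds. For a candidate rate $\rho$, define

$$\ell_{vw}(\rho)=\log\frac{1-s_{vw}\rho}{1-s_{vw}/\rho}+\tau_{vw}\log\frac1\rho. \tag{1}$$

Regard each edge $vw$ as a segment of length $\ell_{vw}+\ell_{wv}$, and let $\operatorname{dist}_\rho$ be the resulting distance. If $f_v$ is $L_v$-smooth and $\mu_v$-strongly convex, the optimal rate $\rho_\star$ is the solution of

$$\boxed{\ \min_{o}\ \sum_v (L_v-\mu_v)\cosh\operatorname{dist}_\rho(o,v)=\sum_v(L_v+\mu_v).\ } \tag{2}$$

The minimum is over all points $o$ of the tree, including points inside edges.

| Setting | Closest earlier results | This paper |
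|---|---|---|
| Star, uplink compression | Exact rates of EF and EF21; optimal order up to logarithms | Special case of Corollary 4.2 |
| Star, two-way compression, unequal links and agents | Upper bounds for particular methods | Corollaries 4.1 and 4.2 |
| Any tree | Optimal order in terms of the diameter, without compression | Theorems 3.2 and 3.3 |

**Detailed contributions and outline.**

(i) Section 2 shows how to turn one compressed link into a channel of known gain.

(ii) Section 3.2 gives a method with rate $\rho_\star$. It uses one proximal step per node and one compressed vector per directed link in each round.

(iii) Section 3.3 gives a matching lower bound for every tree and every choice of parameters.

(iv) Section 4 derives uplink–downlink duality, a closed form for stars, and the root-mean-square law. It also identifies the step-size factor above as the exact price of one-way compression on every tree.

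## 2 Background

### 2.1 Error Feedback on a Single Link

A sender wants a receiver to follow a sequence $(p_k)$ through a compressor of level $s^2$. For $s<\rho\le1$, set

$$\alpha=\frac{(1-s\rho)^2}{1-s^2},\qquad \beta=\frac{\rho-s}{1-s\rho}.$$

Starting from $d_0=e_0=0$, run

$$u_k=\rho^2e_k+\alpha(p_k-d_k),\quad m_k=\mathcal C(u_k),\quad d_{k+1}=d_k+m_k,\quad e_{k+1}=u_k-m_k. \tag{3}$$

The receiver obtains $d_k$ by adding up the messages.

**Lemma 2.1.** *For every fixed vector $c$, the quantity*

$$P_k=\frac1\alpha\Big(\|d_k+e_k-c\|^2+\frac\beta s\|e_k\|^2\Big)$$

*satisfies $P_k\ge(\beta/\rho)^2\|d_k-c\|^2$ and*

$$\mathbb E P_{k+1}\le\mathbb E\big[\rho^2P_k-\beta^2\|d_k-c\|^2+\|p_k-c\|^2\big].$$

*If $s=0$, then $e_k=0$ and the last term of $P_k$ is omitted.*

The proof is in Appendix A.1. At $\rho=1$, recursion (3) is classic EF applied to $\frac12\|d-p_k\|^2$ with step size $(1-s)/(1+s)$. In that case $P_k$ is, up to scaling, the single-agent Lyapunov function of Berg Thomsen et al. (2025, 2026). Our starting point is that their function controls a moving target, for all reference points $c$ at once. Links can therefore be analyzed separately and then connected.

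### 2.2 Related Work

On a star with a common compression level $\epsilon=1-\delta$ and condition number $\kappa$, He et al. (2023) prove that $\Omega(\sqrt\kappa/\delta)$ rounds are needed per constant-factor reduction of the error. They match this up to logarithms. Huang et al. (2022) treat nonconvex problems, including two-way compression. Gao et al. (2025) accelerate error feedback for convex problems, and Richtárik et al. (2024) improve the dependence of EF21 on unequal smoothness constants. Two-way methods include DoubleSqueeze (Tang et al., 2019) and those built on EF21-P (Gruntkowska et al., 2023), whose upper bounds are additive in the two compression costs.

Without compression, Arjevani and Shamir (2015) and Scaman et al. (2017) prove lower bounds for span methods. Our model follows theirs.

Several of our tools are classical:

- With exact links, our node update is Peaceman–Rachford splitting on a graph (Sherson et al., 2019). Its two-operator contraction factor is analyzed by Giselsson and Boyd (2017).
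- Accounting for energy link by link comes from wave digital filters and teleoperation (Fettweis, 1986; Anderson and Spong, 1989).
- Discounting the error memory appears in Wu et al. (2018).
- Our lower bound was guided by the robust-control view of quantization (Fu and Xie, 2005), by analytic interpolation in algorithm design (see Ozaslan et al., 2025), and by scaled relative graphs (Ryu et al., 2022).

To our knowledge, equation (2) on general trees and the exact duality are new.

### 2.3 Assumptions and Notations

The variable $x$ lies in a real Hilbert space. The class $\mathcal F_{\mu,L}$ consists of the $L$-smooth, $\mu$-strongly convex functions. We use one standard fact about it (Nesterov, 2004, Theorems 2.1.5 and 2.1.12). If $x$ is the difference of two points and $g$ is the difference of their gradients, then

$$\|g\|^2+\mu L\|x\|^2\le(\mu+L)\langle x,g\rangle. \tag{4}$$

The network is a finite tree with at least two nodes, and $w\sim v$ denotes adjacency. There are two kinds of node:

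- An *agent* holds $f_v\in\mathcal F_{\mu_v,L_v}$, where $0\le\mu_v<L_v$.
- A *server* holds $f_v=0$ and has $\mu_v=L_v=0$.

Every leaf is an agent, and $\sum_v\mu_v>0$. We write $x_\star$ for the minimizer of $f$, and set $\Delta_v=L_v-\mu_v$ and $\Sigma_v=L_v+\mu_v$.

In each round $k=0,1,\dots$, every node computes and then sends one compressed vector to each neighbor. A message sent on $v\to w$ in round $k$ can be used from round $k+\tau_{vw}$ on. The lags are nonnegative integers with $\tau_{vw}+\tau_{wv}\ge1$.

A zero lag means that $w$ acts after $v$ within the round. Since the network is a tree, some order of the nodes meets all these requirements. The usual server round has uplink lag 0 and downlink lag 1.

### 2.4 Methodology

Some restriction on methods is needed, because a real number can encode unlimited information. We use the customary span condition.

**Definition 2.2 (Span method).** Let $K_k^v$ be the smallest closed subspace that is mapped into itself by $\nabla f_v$ and contains

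- the messages delivered to $v$ by its turn in round $k$, and
- the compressed messages that $v$ sent in earlier rounds.

In a *span method*, the estimate $x_k^v$ and the compressor inputs of node $v$ in round $k$ lie in $K_k^v$.

The coefficients may be adaptive or random. The definition allows momentum, linear error feedback with any amount of memory, and any number of local steps. It also allows exact proximal steps, since these are limits of gradient steps.

The *optimal rate* is the infimum of those $\rho$ for which some span method guarantees $\mathbb E\|x_k^v-x_\star\|^2=O(\rho^{2k})$ at every node, for all admissible functions and compressors. Thus our $\rho^2$ corresponds to the contraction factor of Berg Thomsen et al. (2026).

## 3 Main Results

### 3.1 The Rate and the Tuning

Given a solution $\rho_\star$ of (2), evaluate all lengths at $\rho_\star$ and fix a minimizer $o$. Put

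$$t_v=\operatorname{dist}(o,v),\qquad a_v=\tfrac12(\Sigma_v-\Delta_v\cosh t_v),\qquad r_v=\tfrac12\Delta_v\sinh t_v.$$

Equation (2) says that $\sum_va_v=0$.

The *parent* of a node $v\ne o$ is its neighbor in the direction of $o$. If $o$ is inside an edge, each endpoint is the parent of the other. Let $r_{vw}=r_{wv}$ be the sum of $r_i$ over the nodes on the side of edge $vw$ that faces away from $o$.

**Proposition 3.1.** *Equation (2) has a unique solution $\rho_\star\in(\max s_{vw},1)$. Moreover:*

1. *If $o$ is inside an edge, the two sides of that edge have equal sums of $r_i$. Hence every $r_{vw}$ is well defined.*
2. *Every $r_{vw}$ is positive. If $v$ has parent $\pi$, then $r_{v\pi}=r_v+\sum_{w\sim v,\,w\ne\pi}r_{vw}$.*
3. *If $o$ is a node, each $r_{ow}$ is at most the sum of the others at $o$.*

The proof is in Appendix A.2.

The analysis also needs weights. Set $t_{vw}=t_v$ if $w$ is the parent of $v$, and $t_{vw}=-t_v$ otherwise. Then $t_{vw}+t_{wv}=\ell_{vw}+\ell_{wv}$ on every edge.

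On a tree we can choose $\omega_v>0$ with $\omega_v/\omega_w=\exp(\ell_{vw}-\ell_{wv})$ for all $w\sim v$. With $\sigma_{vw}=\omega_v\exp(t_{vw})$, this gives

$$\sigma_{vw}\exp(-2\ell_{vw})=\omega_w\exp(-t_{wv}). \tag{5}$$

### 3.2 An Optimal Method

The method replaces $f_v$ by $\tilde f_v=f_v-\frac{a_v}2\|\cdot\|^2$, which leaves the sum unchanged. The new function has parameters

$$\tilde\mu_v=\tfrac12\Delta_v(\cosh t_v-1)\ge0,\qquad \tilde L_v=\tfrac12\Delta_v(\cosh t_v+1). \tag{6}$$

Strong convexity is thereby moved toward distant agents. Each receives just enough to offset the losses on its path to $o$, and (2) says that the total available is used up exactly.

**Algorithm 1.** Every directed link runs its own copy of (3), with $s=s_{vw}$ and $\rho=\rho_\star$. In round $k$, node $v$ does the following.

1. For each $w\sim v$, form $\hat d_k^{wv}=d^{wv}_{k+1-\tau_{wv}}$, the sum of the messages delivered from $w$. Here $d_j=0$ for $j\le0$.
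2. Compute
$$x_k^v=\arg\min_x\Big\{\tilde f_v(x)+\sum_{w\sim v}\frac{r_{vw}}2\|x-\hat d_k^{wv}\|^2\Big\}.$$
3. For each $w\sim v$, feed $p_k^{vw}=2x_k^v-\hat d_k^{wv}$ into (3) and send the resulting message.

At a server, step 2 is a weighted average.

**Theorem 3.2.** *Under Assumption 1.1, Algorithm 1 has a nonnegative quadratic Lyapunov function with $\mathbb E\mathcal V_{k+1}\le\rho_\star^2\,\mathbb E\mathcal V_k$. For every node $v$ and every round $k$,*

$$\mathbb E\|x_k^v-x_\star\|^2\le C\rho_\star^{2k}\Big(\|x_\star\|^2+\sum_i\|\nabla f_i(x_\star)\|^2\Big).$$

*The constant $C$ depends only on the tree and on the parameters $\mu_v,L_v,\epsilon_{vw},\tau_{vw}$.*

The proof is in Appendix A.3.

### 3.3 A Matching Lower Bound

**Theorem 3.3.** *Fix any tree and any parameters as in Section 2.3. There are quadratics $f_v\in\mathcal F_{\mu_v,L_v}$ on $\ell^2$ for the agents, fixed linear compressors satisfying Assumption 1.1, and constants $\gamma_v>0$ such that every span method obeys*

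$$\|x_k^v-x_\star\|\ge\gamma_v\rho_\star^k\qquad\text{for all }v\text{ and }k.$$

The proof is in Appendix A.4. Together, the two theorems show that **the optimal rate is $\rho_\star$**. It is the same whether one node or all nodes must learn $x_\star$. It is also unchanged if the functions are restricted to quadratics and the compressors to linear maps.

## 4 Exact Laws

The following statements are proved in Appendix A.5.

**Corollary 4.1 (Uplink–downlink duality).** *Exchanging $\epsilon_{vw}$ and $\epsilon_{wv}$ on any set of edges leaves the optimal rate unchanged.*

Compressing what an agent receives therefore costs exactly as much as compressing what it sends. This holds link by link, however different the agents are.

**Corollary 4.2 (Stars).** *Let a server be joined to agents $1,\dots,n$, and let $\ell_i(\rho)$ be the length of edge $i$. Then $\rho_\star$ solves*

$$\Big(\sum_i\Delta_i\cosh\ell_i\Big)^2-\Big(2\max_i\Delta_i\sinh\ell_i-\sum_i\Delta_i\sinh\ell_i\Big)_+^2=\Big(\sum_i\Sigma_i\Big)^2.$$

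*Suppose also that every edge has total lag 1 and levels $s_\uparrow^2$ and $s_\downarrow^2$, and that $2\max_i\Delta_i\le\sum_i\Delta_i$. With $\kappa_\Sigma=\sum_iL_i/\sum_i\mu_i$, the equation becomes*

$$\frac{(\rho-s_\uparrow)(\rho-s_\downarrow)}{\rho(1-s_\uparrow\rho)(1-s_\downarrow\rho)}=\frac{\sqrt{\kappa_\Sigma}-1}{\sqrt{\kappa_\Sigma}+1}.$$

Berg Thomsen et al. (2026) obtain a rate in terms of $\kappa_\Sigma$ for EF21 with a common linear compressor. For general compressors they observe a more intricate dependence. Corollary 4.2 shows that, with equal links, $\kappa_\Sigma$ does govern the best method unless one agent dominates the others.

**Corollary 4.3 (The price of compression).** *On any tree, suppose that every edge has total lag 1, one exact direction, and one direction of level $\epsilon$. Let $\rho_0$ be the optimal rate without compression. Then*

$$\frac{1-\rho_\star}{1+\rho_\star}=\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\cdot\frac{1-\rho_0}{1+\rho_0}.$$

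The factor in the optimal step sizes of EF and EF21 is thus a property of the compressor class. It does not depend on the tree or on the regularity parameters.

**Corollary 4.4 (Compression as latency).** *Let $T$ be the tree distance in which edge $vw$ has length*

$$\tau_{vw}+\tau_{wv}+\frac{2s_{vw}}{1-s_{vw}}+\frac{2s_{wv}}{1-s_{wv}}.$$

*Fix the links and the $\Delta_v$. As $\sum_v\mu_v\to0$,*

$$\frac1{1-\rho_\star}\sim\frac12\sqrt{\frac{\min_o\sum_v\Delta_v\,T(o,v)^2}{\sum_v\mu_v}}.$$

For example, take a star of $n$ agents with equal parameters and the usual lags. Let one link have level $1-\delta$ and let the others be exact. As $\kappa\to\infty$, the complexity $1/(1-\rho_\star)$ is $O\big(\sqrt\kappa\,(1+1/(\delta\sqrt n))\big)$. A bound based on the worst compressor gives $\sqrt\kappa/\delta$.

## 5 Conclusion

One scalar equation gives the optimal linear rate on every tree, for arbitrary compression levels, latencies, and regularity parameters. The same equation supplies the tuning of an optimal method and the parameters of a hardest instance.

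The result counts communication rounds and is worst-case over the compressors of Assumption 1.1. It does not charge for local computation, and a particular compressor may allow a better rate. Each link has its own compressor, so a single compressed broadcast is a different model.

Networks with cycles are not covered, and they behave differently. Take a complete graph of at least three agents with equal parameters, exact links, and unit lags. Each agent can then simulate a server, which beats every spanning tree.

## References

- Anderson, R. and Spong, M. (1989). Bilateral control of teleoperators with time delay. *IEEE Trans. Automatic Control*.
- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Berg Thomsen, D., Taylor, A., and Dieuleveut, A. (2025). Tight analyses of first-order methods with error feedback. *NeurIPS*.
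- Berg Thomsen, D., Taylor, A., and Dieuleveut, A. (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- Fettweis, A. (1986). Wave digital filters: theory and practice. *Proc. IEEE*.
- Fu, M. and Xie, L. (2005). The sector bound approach to quantized feedback control. *IEEE Trans. Automatic Control*.
- Gao, Y., Rodomanov, A., Rack, J., and Stich, S. (2025). Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427.
- Giselsson, P. and Boyd, S. (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automatic Control*.
- Gruntkowska, K., Tyurin, A., and Richtárik, P. (2023). EF21-P and friends. *ICML*.
- He, Y., Huang, X., Chen, Y., Yin, W., and Yuan, K. (2023). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
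- Huang, X., Chen, Y., Yin, W., and Yuan, K. (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Ozaslan, I., Georgiou, T., and Jovanović, M. (2025). Automated algorithm design via Nevanlinna–Pick interpolation. arXiv:2509.21416.
- Richtárik, P., Gasanov, E., and Burlachenko, K. (2024). Error feedback reloaded. arXiv:2402.10774.
- Richtárik, P., Sokolov, I., and Fatkhullin, I. (2021). EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.
- Ryu, E., Hannah, R., and Yin, W. (2022). Scaled relative graphs. *Mathematical Programming*.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.
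- Sherson, T., Heusdens, R., and Kleijn, W. B. (2019). Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory. *IEEE Trans. Signal and Information Processing over Networks*.
- Tang, H., Yu, C., Lian, X., Zhang, T., and Liu, J. (2019). DoubleSqueeze. *ICML*.
- Wu, J., Huang, W., Huang, J., and Zhang, T. (2018). Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*.

## A Proofs

### A.1 Proof of Lemma 2.1

If $s=0$, then $\alpha=1$, $\beta=\rho$, and $d_{k+1}=p_k$, so both claims hold with equality.

Let $s>0$. Translating $p_k$ and $d_k$, we may take $c=0$. We drop the index $k$. Direct calculation gives

$$1+\beta s=\frac{1-s\rho}\alpha,\qquad 1+\frac\beta s=\frac\rho s(1+\beta s),\qquad \alpha(1-\beta^2)=1-\rho^2.$$

Convexity of the squared norm, with weights $s\rho$ and $1-s\rho$, gives

$$\|u\|^2\le\frac{\rho^3}s\|e\|^2+\frac{\alpha^2}{1-s\rho}\|p-d\|^2.$$

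By the first two identities,

$$(1+\beta s)\|u\|^2\le\rho^2\Big(1+\frac\beta s\Big)\|e\|^2+\alpha\|p-d\|^2.$$

Add $\|d\|^2+2\langle d,u\rangle$ to both sides, substitute $u=\rho^2e+\alpha(p-d)$ on the right, and use the third identity:

$$\begin{aligned}\|d+u\|^2+\beta s\|u\|^2&\le\alpha\rho^2P+(1-\rho^2-\alpha)\|d\|^2+\alpha\|p\|^2\\&=\alpha\big(\rho^2P-\beta^2\|d\|^2+\|p\|^2\big).\end{aligned} \tag{7}$$

This holds for all vectors $d,e,p$. Taking $p=0$ proves the first claim.

For the second claim, note that $d_{k+1}+e_{k+1}=d+u$ and $\mathbb E\|e_{k+1}\|^2\le s^2\mathbb E\|u\|^2$. Hence $\alpha\mathbb EP_{k+1}$ is at most the expectation of the left side of (7). ∎

### A.2 Proof of Proposition 3.1

Let $\bar s=\max s_{vw}$. Every edge has total lag at least 1, so its length is continuous and strictly decreasing on $(\bar s,1]$ and vanishes at 1.

Describe $o$ by an edge and a fraction of its length. These descriptions form a compact set. For each of them the sum in (2) is strictly decreasing in $\rho$, because there are at least two agents. The minimum is therefore continuous and strictly decreasing.

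At $\rho=1$ the minimum equals $\sum_v\Delta_v<\sum_v\Sigma_v$. As $\rho\downarrow\bar s$, the length of some edge tends to infinity. Both sides of that edge contain an agent, so the minimum tends to infinity too. This proves existence and uniqueness.

Now move $o$ at unit speed into one of the branches that meet at $o$. The derivative of the sum in (2) is

$$2\sum_{v\notin\text{branch}}r_v-2\sum_{v\in\text{branch}}r_v,$$

and it is nonnegative by minimality. If $o$ is inside an edge, applying this to both branches gives claim 1. If $o$ is a node, then $r_o=0$ and we obtain claim 3.

Finally, the side of an edge that faces away from $o$ contains a leaf at positive distance from $o$. Hence $r_{vw}>0$. The identity in claim 2 follows by splitting $v$'s side of the edge $v\pi$ into $v$ and the branches beyond it. ∎

### A.3 Proof of Theorem 3.2

Write $\rho=\rho_\star$.

**Step 1: the fixed point.** Let $y_{vw}$ be the sum of $\nabla\tilde f_i(x_\star)$ over the nodes on $v$'s side of edge $vw$. Since $\sum_i\tilde f_i=f$, we have $y_{wv}=-y_{vw}$ and $\sum_{w\sim v}y_{vw}=\nabla\tilde f_v(x_\star)$. Define $c_{vw}=x_\star-y_{vw}/r_{vw}$. Then

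$$c_{vw}=2x_\star-c_{wv},\qquad \nabla\tilde f_v(x_\star)=\sum_{w\sim v}r_{vw}(c_{wv}-x_\star). \tag{8}$$

So a node with inputs $c_{wv}$ computes $x_\star$ and outputs $c_{vw}$.

**Step 2: an inequality at each node.** We claim that

$$N_v:=\sum_{w\sim v}r_{vw}\Big[\exp(t_{vw})\|p_k^{vw}-c_{vw}\|^2-\exp(-t_{vw})\|\hat d_k^{wv}-c_{wv}\|^2\Big]\le0. \tag{9}$$

Put $x=x_k^v-x_\star$, and define $z_w$ by $\hat d_k^{wv}-c_{wv}=x+z_w/r_{vw}$. Then $p_k^{vw}-c_{vw}=x-z_w/r_{vw}$. By (8) and the optimality condition for $x_k^v$,

$$g:=\sum_{w\sim v}z_w=\nabla\tilde f_v(x_k^v)-\nabla\tilde f_v(x_\star).$$

Expanding the squares gives

$$N_v=2\sum_{w\sim v}\sinh(t_{vw})\Big(r_{vw}\|x\|^2+\frac{\|z_w\|^2}{r_{vw}}\Big)-4\cosh(t_v)\langle x,g\rangle.$$

If $v=o$, this equals $-4\langle x,g\rangle$, which is nonpositive because $\tilde f_v$ is convex.

Otherwise let $\pi$ be the parent of $v$. By Proposition 3.1,

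$$N_v=2\sinh(t_v)\Big(r_v\|x\|^2+\frac{\|z_\pi\|^2}{r_{v\pi}}-\sum_{w\ne\pi}\frac{\|z_w\|^2}{r_{vw}}\Big)-4\cosh(t_v)\langle x,g\rangle.$$

We have $z_\pi=g-\sum_{w\ne\pi}z_w$ and $r_{v\pi}=r_v+\sum_{w\ne\pi}r_{vw}$. The Cauchy–Schwarz inequality therefore gives

$$\frac{\|z_\pi\|^2}{r_{v\pi}}\le\frac{\|g\|^2}{r_v}+\sum_{w\ne\pi}\frac{\|z_w\|^2}{r_{vw}}.$$

At a server, $g=0$ and $r_v=0$. The first term on the right is then absent, and (9) follows. At an agent we obtain

$$N_v\le\frac4{\Delta_v}\Big(\|g\|^2+r_v^2\|x\|^2-\Delta_v\cosh(t_v)\langle x,g\rangle\Big).$$

By (6), $\tilde\mu_v\tilde L_v=r_v^2$ and $\tilde\mu_v+\tilde L_v=\Delta_v\cosh t_v$. So (4) proves (9).

**Step 3: an inequality on each link.** Fix a directed link and omit its indices. Apply Lemma 2.1 with $c=c_{vw}$, and define

$$W_k=\begin{cases}P_k-(\beta/\rho)^2\|d_k-c\|^2,&\tau=0,\\[2pt] P_k+\beta^2\sum_{j=1}^{\tau-1}\rho^{2j-2}\|d_{k-j}-c\|^2,&\tau\ge1.\end{cases}$$

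The lemma shows that $W_k\ge0$. By (1), $\exp(-\ell)=\beta\rho^{\tau-1}$. The added terms telescope in $W_{k+1}-\rho^2W_k$, so in both cases

$$\mathbb EW_{k+1}\le\mathbb E\big[\rho^2W_k+\|p_k-c\|^2-\exp(-2\ell)\|\hat d_k-c\|^2\big]. \tag{10}$$

**Step 4: summation.** Define

$$\mathcal V_k=\sum_{v\to w}r_{vw}\sigma_{vw}W_k^{vw}.$$

Sum (10) with these weights. Assign each term in $p_k$ to the sender and each term in $\hat d_k$ to the receiver. By (5) and (9),

$$\mathbb E\mathcal V_{k+1}\le\rho^2\,\mathbb E\mathcal V_k+\sum_v\omega_v\mathbb EN_v\le\rho^2\,\mathbb E\mathcal V_k.$$

**Step 5: the iterates.** The point $x_k^v$ is a proximal map of a convex function, evaluated at a weighted mean of the inputs. Proximal maps are nonexpansive, so

$$\|x_k^v-x_\star\|\le\max_{w\sim v}\|\hat d_k^{wv}-c_{wv}\|.$$

Each output error $\|p_k^{vw}-c_{vw}\|$ is then at most three times this maximum.

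On a link with $\tau\ge1$, the squared input error $\|\hat d_k-c\|^2$ is at most a constant times $W_k$. This follows from Lemma 2.1 if $\tau=1$, and from the definition of $W_k$ if $\tau\ge2$. On a link with $\tau=0$, inequality (10) bounds its expectation by a constant times $\mathbb E[W_k+\|p_k-c\|^2]$, and the sender acts earlier in the round.

Induction over the order of the nodes now bounds every $\mathbb E\|x_k^v-x_\star\|^2$ by a constant times $\mathbb E\mathcal V_k\le\rho^{2k}\mathcal V_0$. Finally, $\mathcal V_0$ is a fixed combination of the $\|c_{vw}\|^2$, and each $c_{vw}$ is a fixed linear combination of $x_\star$ and the $\nabla f_i(x_\star)$. ∎

### A.4 Proof of Theorem 3.3

Write $\rho=\rho_\star$. We build a model of each node and each edge, and then join the models along the tree.

A *flag* in a separable real Hilbert space is an increasing sequence $(S_k)_{k\ge0}$ of closed subspaces with dense union. We require its *head* $S_0$ and all its *layers* $S_{k+1}\ominus S_k$ to be infinite-dimensional. The *$k$-th tail* of a vector is its projection on $S_k^\perp$.

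We use the following matching principle. Suppose that two finite families of vectors, each in a space with a flag, have the same Gram matrix and the same Gram matrix of $k$-th tails for every $k$. Then a unitary map takes one flag to the other and one family to the other. Indeed, taking differences shows that the components in the head and in each layer have equal Gram matrices. The map can thus be defined on each of these pieces separately.

**Step 1: one directed link.** Fix a link with parameters $s,\tau,\beta$. Let $\mathcal L$ be the space of square-integrable functions on the unit circle with real Fourier coefficients. Let $H^2$ be the closed span of $1,z,z^2,\dots$. Define

$$b(z)=\frac{z-s}{1-sz},\qquad F_k=z^{-k}H^2,\qquad R_k=z^{-k}bH^2,\qquad \xi=\frac{\sqrt{1-\rho^2}\,b(z)}{z-\rho}.$$

Multiplication by $z$ and multiplication by $b$ are unitary. Multiplication by $1-s/z$ differs from the identity by an operator of norm $s$, so it is an admissible compressor. Since $(1-sz)H^2=H^2$,

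$$(1-s/z)F_k=R_{k+1}\subset F_{k+1}. \tag{11}$$

If $\phi$ is analytic near the closed disc, then $\phi(z)/(z-\rho)$ differs from $\phi(\rho)/(z-\rho)$ by an element of $H^2$. The function $1/(z-\rho)$ is orthogonal to $H^2$ and has norm $(1-\rho^2)^{-1/2}$. Taking $\phi=z^kb$ and $\phi=z^k$ gives

$$\operatorname{dist}(\xi,F_k)=\beta\rho^k,\qquad \operatorname{dist}(\xi,R_k)=\rho^k\qquad(k\ge0).$$

Give the sender the subspaces $F_{k+\tau}$ and the receiver the subspaces $R_{k+1}$. Both tails of $\xi$ then have norm proportional to $\rho^k$. The receiver's tail is longer by the factor $\rho^{1-\tau}/\beta=\exp(\ell)$.

To make the layers infinite-dimensional, take the direct sum of countably many copies of this construction, with $\xi$ in the first copy. Call the result $\mathcal L_{vw}$. Scale $\xi$ to a vector $\xi_{vw}$ whose squared $k$-th tail at the sender is $\rho^{2k}/\sigma_{vw}$. By (5), its squared tails are

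$$\rho^{2k}\,\frac{\exp(-t_{vw})}{\omega_v}\ \text{ at }v,\qquad \rho^{2k}\,\frac{\exp(t_{wv})}{\omega_w}\ \text{ at }w. \tag{12}$$

**Step 2: tail Gram matrices at a node.** Put $\gamma_v^2=\cosh(t_v)/(2\omega_v)$. In $\mathbb R\times\mathbb R^2$, let

$$X=\gamma_v(1,0),\qquad Y_w=\gamma_vr_{vw}\Big(\tanh t_{vw},\ \frac{n_w}{\cosh t_v}\Big)\qquad(w\sim v).$$

The unit vectors $n_w\in\mathbb R^2$ are chosen as follows.

- If $v\ne o$, fix a unit vector $n$. Take $n_w=n$ for the parent and $n_w=-n$ for the other neighbors.
- If $v=o$, choose them so that $\sum_wr_{ow}n_w=0$. This is possible by the polygon inequalities in claim 3 of Proposition 3.1.

Let $\Gamma_v$ be the Gram matrix of $(X,(Y_w)_w)$, and let $G=\sum_wY_w$. In both cases $\|G\|=r_v\|X\|$ and $\langle X,G\rangle=r_v\tanh(t_v)\|X\|^2$. Consequently,

$$\big\|G-\tfrac12\Delta_v\cosh(t_v)X\big\|=\tfrac12\Delta_v\|X\|. \tag{13}$$

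In particular, $G=0$ at a server.

Since $\|Y_w\|=r_{vw}\|X\|$, the vectors $X-Y_w/r_{vw}$ and $X+Y_w/r_{vw}$ are orthogonal. Their squared norms are, respectively,

$$\frac{\exp(-t_{vw})}{\omega_v}\quad\text{and}\quad\frac{\exp(t_{vw})}{\omega_v}. \tag{14}$$

**Step 3: node and edge models.** We also need consistent Gram matrices for the whole vectors. Choose auxiliary vectors $x^\circ$ and $g_i^\circ$, one for each agent $i$, whose only linear relation is $\sum_ig_i^\circ=0$. Let $y_{vw}^\circ$ be the sum of the $g_i^\circ$ on $v$'s side of edge $vw$. Let $\Theta_v$ be $\theta$ times the Gram matrix of $(x^\circ,(y_{vw}^\circ)_w)$, where $\theta>0$ is common to all nodes.

Every branch at $v$ contains an agent. This family is therefore linearly independent if $v$ is an agent. If $v$ is a server, its only relation is $\sum_wy_{vw}^\circ=0$, which the family in Step 2 also satisfies. Hence $\Theta_v\succeq\Gamma_v$ for all $v$ once $\theta$ is large.

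The *model of node $v$* is a space with a flag and vectors $(x,(y_{vw})_w)$. Their components have Gram matrix $\Theta_v-\Gamma_v$ in the head and $(1-\rho^2)\rho^{2k}\Gamma_v$ in layer $k$. Thus the family has Gram matrix $\Theta_v$, and its $k$-th tails have Gram matrix $\rho^{2k}\Gamma_v$.

The *model of edge $vw$* is the space $\mathcal L_{vw}\oplus\mathcal L_{wv}\oplus\mathbb R^2$ with two flags. The flag $S^v$ uses the sender's subspaces in $\mathcal L_{vw}$, the receiver's subspaces in $\mathcal L_{wv}$, and all of $\mathbb R^2$. The flag $S^w$ is defined symmetrically.

Let $\mathcal C_{vw}$ multiply by $1-s_{vw}/z$ on $\mathcal L_{vw}$ and act as the identity elsewhere. Define $\mathcal C_{wv}$ symmetrically. Then

$$\mathcal C_{vw}S_k^v\subset S^w_{k+\tau_{vw}}\cap S^v_{k+1}. \tag{15}$$

On $\mathcal L_{vw}$ this is (11). On $\mathcal L_{wv}$ it follows from $R_{k+1}\subset F_{k+1}\subset F_{k+\tau_{vw}+\tau_{wv}}$.

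In the edge model, define $c_{vw}=\xi_{vw}+h$ and $c_{wv}=\xi_{wv}+h'$ with $h,h'\in\mathbb R^2$. Choose $h,h'$ so that the Gram matrix of $(c_{vw},c_{wv})$ is $\theta$ times that of

$$\big(x^\circ-y_{vw}^\circ/r_{vw},\ \ x^\circ+y_{vw}^\circ/r_{vw}\big).$$

These two vectors are linearly independent, so such a choice exists for large $\theta$. It does not affect any tails.

**Step 4: joining the models.** Compare the pair $(x-y_{vw}/r_{vw},\,x+y_{vw}/r_{vw})$ in the model of node $v$ with the pair $(c_{vw},c_{wv})$ and the flag $S^v$ in the model of edge $vw$. Their Gram matrices agree by construction. Their tail Gram matrices are diagonal and agree by (12) and (14). The matching principle gives a unitary map between the two models.

The node–edge incidence graph of a tree has no cycles. These maps therefore identify all the models with one space, which we may take to be $\ell^2$. In it we have:

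- a flag $S^v$ for each node, and compressors satisfying (15);
- one vector $x$ shared by all nodes, because $x=(c_{vw}+c_{wv})/2$ on every edge;
- vectors $y_{vw}=-y_{wv}$, because $y_{vw}=r_{vw}(c_{wv}-c_{vw})/2$.

Call the shared vector $x_\star$, and put $g_v=\sum_{w\sim v}y_{vw}$. Then $\sum_vg_v=0$, and $g_v=0$ at servers. Also,

$$\operatorname{dist}(x_\star,S_k^v)=\gamma_v\rho^k. \tag{16}$$

**Step 5: the functions.** Let $v$ be an agent. By (13), the components of $x_\star$ and of $2g_v/\Delta_v-\cosh(t_v)x_\star$ have equal norms in every layer of $S^v$. In each layer, choose a reflection or the identity that maps the first component to the second. Together with the identity on the head, these maps form a self-adjoint isometry $J_v$ that preserves every $S_k^v$. By construction,

$$q_v:=g_v-\tfrac12\Delta_v\big(\cosh(t_v)I+J_v\big)x_\star\in S_0^v.$$

Define

$$f_v(x)=\tfrac14\big\langle x,(\Sigma_vI+\Delta_vJ_v)x\big\rangle+\langle q_v,x\rangle.$$

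Its Hessian has spectrum in $\{\mu_v,L_v\}$, so $f_v\in\mathcal F_{\mu_v,L_v}$. Its gradient maps each $S_k^v$ into itself.

At every node, servers included, we have $\nabla f_v(x_\star)=g_v+a_vx_\star$. These gradients sum to zero, because $\sum_vg_v=0$ and $\sum_va_v=0$. Hence $x_\star$ is the minimizer of $f$.

**Step 6: conclusion.** We show that $K_k^v\subset S_k^v$, by induction over rounds and over the order of nodes within a round. By (15) and the induction hypothesis, every message available to $v$ in round $k$ lies in $S_k^v$. This subspace is closed and invariant under $\nabla f_v$, so it contains $K_k^v$. Thus $x_k^v\in S_k^v$, and (16) gives the theorem. ∎

### A.5 Proofs of the Corollaries

**Corollary 4.1.** By (1), the edge length $\ell_{vw}+\ell_{wv}$ is symmetric in $s_{vw}$ and $s_{wv}$. Equation (2) depends on the links only through these lengths. ∎

**Corollary 4.2.** Put

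$$A=\sum_j\Delta_j\cosh\ell_j,\qquad H_i=2\Delta_i\sinh\ell_i-\sum_j\Delta_j\sinh\ell_j.$$

If $o$ lies on edge $i$ at distance $t$ from the server, the sum in (2) equals $A\cosh t-H_i\sinh t$. This function is convex and has positive derivative at $t=\ell_i$. Its minimum on $[0,\ell_i]$ is therefore $\sqrt{A^2-(H_i)_+^2}$, which proves the first claim.

In the special case, all edges have the same length $\ell$ and all $H_i\le0$. Hence $\cosh\ell=(\kappa_\Sigma+1)/(\kappa_\Sigma-1)$, that is,

$$\exp(-\ell)=\frac{\sqrt{\kappa_\Sigma}-1}{\sqrt{\kappa_\Sigma}+1}.$$

Substituting (1) gives the second claim. ∎

**Corollary 4.3.** With $s=\sqrt\epsilon$, every edge has length $\log\frac{1-s\rho}{\rho-s}$. Without compression its length is $\log(1/\rho)$. Uniqueness in Proposition 3.1 gives $\rho_0=(\rho_\star-s)/(1-s\rho_\star)$, which rearranges to the claim. ∎

**Corollary 4.4.** Rewrite (2) as

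$$\min_o\sum_v\Delta_v\big(\cosh\operatorname{dist}_\rho(o,v)-1\big)=2\sum_v\mu_v.$$

By the monotonicity shown in Appendix A.2, $\rho_\star\to1$ as the right side tends to zero. Differentiating (1) at $\rho=1$ gives

$$\ell_{vw}(\rho)=(1-\rho)\Big(\tau_{vw}+\frac{2s_{vw}}{1-s_{vw}}\Big)+O\big((1-\rho)^2\big).$$

The left side is therefore $\frac12(1-\rho)^2\min_o\sum_v\Delta_vT(o,v)^2+O((1-\rho)^3)$. This minimum is positive, since there are at least two agents. Solving for $1-\rho$ proves the claim. ∎
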